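# ON THE EFFICIENCY OF AFFINE EQUIVARIANT TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

Running Head: **Multivariate Trimmed Means**

**Abstract**

The univariate $\varepsilon$-trimmed mean has efficiency at least $(1-2\varepsilon)^2$ relative to the mean, whether or not the population is symmetric. We find the exact affine equivariant counterpart of this bound in $\mathbb R^d$. Call an estimate $\varepsilon$-resistant if it stays in a fixed dilate of every ball that misses at most a given fraction $\eta<\varepsilon$ of the data. Measure efficiency by total variance in the Mahalanobis norm. For $\varepsilon<1/(d+1)$, the largest asymptotic efficiency that an affine equivariant $\varepsilon$-resistant estimate can guarantee, uniformly over all densities with finite covariance, is
$$\{1-(d+1)\varepsilon\}^2 .$$
The bound is attained by trimming whole data-driven coordinate systems and averaging over large subsamples. The underlying trimmed mean coincides with the multivariate $t_\nu$ maximum likelihood estimate. For $\nu>1$, that estimate therefore has asymptotic efficiency at least $\{(\nu-1)/(\nu+d)\}^2$ at every such density. If resistance is weakened to an ordinary breakdown point $\varepsilon<1/2$, the best asymptotic guarantee valid in every direction is $(1-2\varepsilon)^2$ up to an absolute constant factor.

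**Keywords and Phrases:** Affine equivariance, breakdown point, data-driven coordinate system, L-estimates, minimax efficiency, multivariate $t$ distribution, trimmed mean.

## 1 Introduction

A statistician who gives up the sample mean for a robust estimate would like to know how much precision can be lost. On the real line there is a complete answer. Bickel (1965) for symmetric populations, and Bickel and Lehmann (1975) in general, showed that removing a fraction $\varepsilon$ of the data from each end leaves an asymptotic efficiency of at least $(1-2\varepsilon)^2$. Among the L-, R- and M-estimates that Bickel and Lehmann examined, only trimmed means and certain other averages of quantiles were both robust and assured of high efficiency without symmetry.

In several dimensions, coordinatewise procedures can be very inefficient when the variables are correlated (Bickel 1964). This is one of the main reasons for requiring affine equivariance. Affine equivariant trimmed means have been built from data depth by Donoho and Gasko (1992), Nolan (1992) and Zuo (2006). Chakraborty (2001) constructed affine equivariant quantiles from a coordinate system formed by $d+1$ observations, and proposed averages of them as multivariate trimmed means and L-estimates. Universal lower bounds on efficiency are known for some multivariate rank tests within elliptical or independent component models (Hallin and Paindaveine 2002; Deb, Bhattacharya and Sen 2021). To our knowledge, however, the Bickel–Lehmann guarantee has not been established, with any positive constant, for an affine equivariant estimate with positive breakdown point in dimension $d\ge2$.

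We determine the best possible guarantee. The idea is to use data-driven coordinate systems as the units that are trimmed. A univariate trimmed mean discards $m$ pairs of observations, and its counterpart in $\mathbb R^d$ will discard $m$ simplices. This changes the number 2 in the Bickel–Lehmann bound into $d+1$. We prove that no affine equivariant estimate with the same resistance to outliers can do better.

The resulting trimmed mean turns out to be a familiar statistic, the maximum likelihood estimate of location in the multivariate $t$ model. Its existence, uniqueness, breakdown and asymptotic normality are known from Maronna (1976), Kent and Tyler (1991), Dümbgen and Tyler (2005) and Dudley, Sidenko and Wang (2009). What is new here is its efficiency at an arbitrary population, and the optimality of that efficiency. Distributions on the vertices of a simplex, which are least favourable in our problem, were used by Davies and Gather (2007) and Chen and Cherapanamjeri (2023) to bound the breakdown point of affine equivariant estimates.

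Section 2 defines the trimmed mean and the L-estimates obtained by averaging it. Section 3 contains the efficiency bounds and the matching impossibility theorem. Section 4 treats the $t$ estimate, bounds that hold in every direction, and estimates with high breakdown point. The proofs are collected in the Appendix.

## 2 Trimming Data-Driven Coordinate Systems

Write $q=d+1$ throughout. Let $X_1,\dots,X_n\in\mathbb R^d$ be in general position, so that no $q$ of them lie on a hyperplane. For a set $\alpha=\{i_0,\dots,i_d\}$ of $q$ indices, let $\mathbf X(\alpha)$ be the matrix with columns $X_{i_1}-X_{i_0},\dots,X_{i_d}-X_{i_0}$. Given positive weights $w=(w_1,\dots,w_n)$, draw a coordinate system $\alpha$ with probability
$$\Pr{}_w(\alpha)\ \propto\ \{\det\mathbf X(\alpha)\}^2\prod_{i\in\alpha}w_i .$$

Fix a real number $m\ge1$ with $qm<n$. Each observation has unit mass. We keep a part $w_i$ of it and spend the rest on $m$ such coordinate systems, which leads to the equations
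$$w_i+m\Pr{}_w(i\in\alpha)=1,\qquad i=1,\dots,n. \tag{2.1}$$
Summing over $i$ gives $\sum w_i=n-qm$. The *trimmed mean* is
$$T_n=\frac1{n-qm}\sum_{i=1}^n w_iX_i . \tag{2.2}$$

**Theorem 2.1** *Equations (2.1) have a unique positive solution, and $T_n$ is affine equivariant. If all but $l<m$ of the observations lie in a ball with centre $c$ and radius $R$, then*
$$|T_n-c|\le R\,\{m/(m-l)\}^{1/2}.$$

**Fact 2.2** *$T_n$ is the location part of the maximum likelihood estimate of location and scatter in the multivariate $t$ model with $\nu=n/m-d>1$ degrees of freedom.*

We shall also use averages of trimmed means, which we call L-estimates by analogy with the univariate case. For $qm<j\le n$, let $\bar T_j$ be the average of (2.2) over all subsamples of size $j$, with $m$ held fixed. For an integer $k$ with $qm\le k<n$, put
$$L_{n,k}=\frac1M\sum_{j=k+1}^n\Big(1-\frac{qm}j\Big)\bar T_j,\qquad M=\sum_{j=k+1}^n\Big(1-\frac{qm}j\Big). \tag{2.3}$$
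Thus $L_{n,n-1}=T_n$. As a convex combination of trimmed means, $L_{n,k}$ is affine equivariant and satisfies the inequality of Theorem 2.1.

That inequality suggests the following notion of robustness. A sequence of estimates $\hat\theta_n$ is *$\varepsilon$-resistant* if for every $\eta<\varepsilon$ there is a constant $C$ such that, for all large $n$ and all samples in general position,
$$\#\{i:|X_i-c|>R\}\le\eta n\quad\Longrightarrow\quad|\hat\theta_n-c|\le CR \tag{2.4}$$
for every $c\in\mathbb R^d$ and $R>0$.

The coordinatewise $\varepsilon$-trimmed mean is $\varepsilon$-resistant, and so are $T_n$ and $L_{n,k}$ when $m=\varepsilon n$. The spatial median is $\frac12$-resistant. Resistance is a uniform version of the breakdown point. The usual definition allows the bound to depend on the configuration of the good observations, and we return to it in Section 4.3.

## 3 Efficiency: Main Results

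Let $\mathcal P$ be the class of distributions on $\mathbb R^d$ that have a density and a finite covariance matrix $\Sigma=\Sigma(P)$. No symmetry or smoothness is assumed. The observations are i.i.d. from some $P\in\mathcal P$. The efficiency of an estimate relative to the sample mean is
$$e_n(\hat\theta_n,P)=\frac{d}{n\,\mathrm{tr}\{\Sigma^{-1}\mathrm{Cov}_P(\hat\theta_n)\}},$$
and it is taken to be zero if $\hat\theta_n$ has no second moment.

As in Bickel and Lehmann (1975), different estimates may measure different centres of an asymmetric population, and they are compared by their variability. If $P$ is centrally symmetric, every integrable affine equivariant estimate is unbiased for the centre, and $e_n$ is a ratio of mean squared errors.

### 3.1 Guaranteed Efficiency

**Theorem 3.1** *Let $0<\varepsilon<1/(d+1)$ and $m=\varepsilon n$. For every $P\in\mathcal P$,*
$$\liminf_{n\to\infty}e_n(T_n,P)\ \ge\ \{1-(d+1)\varepsilon\}^2 .$$
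*The bound holds uniformly over every subclass of $\mathcal P$ on which $E|\Sigma^{-1/2}(X-EX)|^4$ is bounded.*

A small amount of averaging gives a finite sample bound that is uniform over the whole of $\mathcal P$.

**Theorem 3.2** *Put $\delta=(12m^{-1}\log n)^{1/2}$. Suppose that $\delta\le1/4$, $k<n$ and $(1-\delta)k>qm$. Then for every $P\in\mathcal P$,*
$$e_n(L_{n,k},P)\ \ge\ \Big(1-\frac{qm}k\Big)^2\Big(1+\frac{14\,\delta n}{n-k}\Big)^{-1}.$$

The dimension may grow with $n$ here. Fix the total trimmed fraction $\gamma=qm/n\in(0,1)$ and take $n-k=\lceil n\sqrt\delta\rceil$. The bound then tends to $(1-\gamma)^2$ whenever $d\log n/n\to0$.

### 3.2 Optimality

**Theorem 3.3** *Fix $d\ge1$ and $0<\varepsilon\le1/(d+1)$. Every affine equivariant $\varepsilon$-resistant sequence of estimates satisfies*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P}e_n(\hat\theta_n,P)\ \le\ \{1-(d+1)\varepsilon\}^2 .$$
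*The infimum may be restricted to those $P$ for which $|\Sigma^{-1/2}(X-EX)|$ is bounded by a constant depending only on $d$ and $\varepsilon$. For $\varepsilon>1/(d+1)$ there is no affine equivariant $\varepsilon$-resistant sequence.*

The competing estimates need only be measurable. Combining Theorems 2.1, 3.2 and 3.3 gives our main conclusion.

**Corollary 3.4** *For every $d\ge1$ and $0<\varepsilon<1/(d+1)$,*
$$\max_{\{\hat\theta_n\}}\ \liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ e_n(\hat\theta_n,P)=\{1-(d+1)\varepsilon\}^2,$$
*where the maximum is over all affine equivariant $\varepsilon$-resistant sequences. It is attained by $L_{n,k}$ with $m=\varepsilon n$ and $k=n-\lceil n^{3/4}\rceil$.*

The constant can be seen in a limiting case. Suppose the data take only the values $v_0,\dots,v_d$, the vertices of a simplex, with frequencies $n_j>m$. Then (2.1) is solved by giving weight $1-m/n_j$ to each observation at $v_j$, and
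$$T_n=\frac{\bar X-\varepsilon(v_0+\dots+v_d)}{1-(d+1)\varepsilon}.$$
The fluctuations of the mean are magnified by the factor $\{1-(d+1)\varepsilon\}^{-1}$. Theorem 3.1 says that no density is worse for $T_n$. Theorem 3.3 says that every competitor suffers at least this magnification near some such distribution.

## 4 Applications and Extensions

### 4.1 The Multivariate $t$ Estimate

Dudley, Sidenko and Wang (2009) proved that for fixed $\nu>1$, and for every $P$ in a class that includes all distributions with a density, the $t_\nu$ location estimate is $\sqrt n$-asymptotically normal about the corresponding functional. Denote its asymptotic dispersion matrix by $V_\nu(P)$.

**Corollary 4.1** *For every $\nu>1$ and every $P\in\mathcal P$,*
$$\Big\{\frac{\det\Sigma}{\det V_\nu(P)}\Big\}^{1/d}\ \ge\ \frac d{\mathrm{tr}\{\Sigma^{-1}V_\nu(P)\}}\ \ge\ \Big(\frac{\nu-1}{\nu+d}\Big)^2 .$$

The guarantee therefore holds for efficiency defined by generalized variances as well. For example, $\nu=19d+20$ trims 5% of the total mass. Its efficiency exceeds 0.9 at every $P\in\mathcal P$, however badly the $t$ model fits.

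### 4.2 A Bound in Every Direction

The criterion $e_n$ averages over directions. Using all subsample sizes in (2.3) controls each direction separately, at some cost in the constant. Inequalities between symmetric matrices refer to the non-negative definite order.

**Theorem 4.2** *Let $m$ be a positive integer with $\gamma=qm/n<1$. For every $P\in\mathcal P$,*
$$\mathrm{Cov}_P(L_{n,qm})\ \le\ \frac{1-\gamma}{(1-\gamma+\gamma\log\gamma)^2}\ \frac\Sigma n .$$

The factor depends only on $\gamma$ and tends to 1 as $\gamma\to0$. We do not know the best constant for this criterion when $d\ge2$.

### 4.3 High Breakdown Point

Say that an estimate *tolerates $m$ outliers* if, for each fixed sample in general position, it remains bounded when any $m$ observations are replaced arbitrarily. In this weaker sense, affine equivariant estimates can tolerate nearly $n/2$ outliers (Rousseeuw 1985). This too is compatible with a guarantee that does not depend on the dimension.

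For a set $I$ of indices let $V(I)=\max_{\alpha\subset I}|\det\mathbf X(\alpha)|$, with $V(I)=0$ if $\#I\le d$. Put $h=\lceil n/2\rceil$. Let $D_i$ be the largest $k\le h$ for which some set $I$ of $k$ indices contains $i$ and satisfies
$$V(I)\le\min\{V(J):\#J=n-k+1\}. \tag{4.1}$$
For an integer $m\ge1$ with $m+d<n/2$, define
$$\omega_i=\frac{(D_i-m-d)_+}{h-m-d},\qquad H_n=\frac{\sum\omega_iX_i}{\sum\omega_i}.$$
The comparison of volumes follows Rousseeuw's minimum volume principle. Stabilizing weights by averaging over nested sets of good observations is a device also used by Brown, Hopkins and Smith (2023) in private estimation.

**Theorem 4.3** *(a) $H_n$ is affine equivariant and tolerates $m$ outliers. For every $P\in\mathcal P$,*
$$\mathrm{Cov}_P(H_n)\le\frac{72}{\{1-2(m+d)/n\}^2}\ \frac\Sigma n .$$
*(b) Suppose that a translation equivariant estimate tolerates $m$ outliers, $1\le m<n/2$, and has covariance at most $K^2\Sigma/n$ for all $P\in\mathcal P$. Then $K\ge(1-2m/n+\sqrt{2/n})^{-1}$.*

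Hence, if $m/n\to\varepsilon<1/2$ and $d/n\to0$, the best efficiency that can be guaranteed in every direction is asymptotically between $(1-2\varepsilon)^2/72$ and $(1-2\varepsilon)^2$. The constant 72 has not been optimized. Unlike $T_n$, which comes from a convex minimization problem, $H_n$ requires a combinatorial search.

## 5 Appendix: The Proofs

We use three standard inequalities.

* *Efron–Stein* (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Let $F$ be a square integrable function of independent variables. Then $\mathrm{Var}\,F\le\sum_jE(F-F^{(j)})^2$ whenever $F^{(j)}$ does not depend on the $j$-th variable. Also $\mathrm{Var}\,F\le\frac12\sum_jE(F-F_j')^2$, where $F_j'$ is obtained by replacing the $j$-th variable by an independent copy.
* *Hoeffding* (1948). A U-statistic of degree $j$ based on $n$ observations has variance at most $j/n$ times that of its symmetric kernel.
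* *Matrix Chernoff* (Tropp 2012, Theorem 1.1). Let $Y$ be a sum of independent $q\times q$ matrices, each between $0$ and $I/m$, with $EY=\mu I$. For $0<\delta<1$, each of the inequalities $Y\le(1+\delta)\mu I$ and $Y\ge(1-\delta)\mu I$ fails with probability at most $q\exp(-m\mu\delta^2/3)$.

Following Kent and Tyler (1991), put $Z_i=(1,X_i^T)^T\in\mathbb R^q$, and let $S=\sum w_iZ_iZ_i^T$. By the Cauchy–Binet formula,
$$\det S=\sum_\alpha\{\det\mathbf X(\alpha)\}^2\prod_{i\in\alpha}w_i. \tag{5.1}$$
Differentiating $\log\det S$ with respect to $\log w_i$ gives $\Pr_w(i\in\alpha)=w_iZ_i^TS^{-1}Z_i$. So (2.1) is the case $\pi_i\equiv1$ of the system
$$w_i\,(1+mZ_i^TS^{-1}Z_i)=\pi_i,\qquad i=1,\dots,n. \tag{5.2}$$
Every solution of (5.2) satisfies $\sum w_i=\sum\pi_i-qm$.

**Proof of Theorem 2.1:** We solve (5.2) whenever all $\pi_i>0$ and $\pi_i=1$ on a set $N$ of more than $qm$ indices. We use logarithmic weights, as is customary for radial isotropic position (see Hardt and Moitra 2013). With $w_i=e^{u_i}$, the system says that $u$ is a critical point of
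$$\mathcal F(u)=\sum e^{u_i}+m\log\det S-\sum\pi_iu_i .$$
By (5.1), $\log\det S$ is convex in $u$, so the Hessian of $\mathcal F$ is positive definite.

Along a ray $u=tv$ with some $v_i>0$, $\mathcal F$ tends to infinity. If $v\neq0$ and all $v_i\le0$, then, since all coefficients in (5.1) are positive, $\mathcal F(tv)/t$ tends to
$$\sum\pi_i|v_i|-m\min_\alpha\sum_{i\in\alpha}|v_i|\ \ge\ \sum\pi_i|v_i|-\frac{qm}{\#N}\sum_{i\in N}|v_i|\ >\ 0 .$$
Hence $\mathcal F$ has exactly one critical point.

An affine transformation multiplies all the numbers $\{\det\mathbf X(\alpha)\}^2$ by the same factor. It leaves the weights unchanged, so $T_n$ is equivariant.

Finally, let $f$ be a nonzero affine function with $|f(X_i)|\le1$ for all but $l$ indices, and put $\sigma^2=\sum w_if(X_i)^2$. Since $f(X_i)$ is linear in $Z_i$, the Cauchy–Schwarz inequality gives $f(X_i)^2\le\sigma^2Z_i^TS^{-1}Z_i$. Then (5.2) gives $w_if(X_i)^2\le\sigma^2/m$ for every $i$. It follows that $\sigma^2\le n-qm+l\sigma^2/m$, and so
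$$f(T_n)^2\le\frac{\sigma^2}{n-qm}\le\frac m{m-l}.$$
Apply this to $f(x)=e^T(x-c)/R$ for every unit vector $e$. $\square$

**Proof of Fact 2.2:** Put $W=n-qm$ and $C=W^{-1}\sum w_i(X_i-T_n)(X_i-T_n)^T$. Let $\rho_i=(X_i-T_n)^TC^{-1}(X_i-T_n)$. Block inversion gives $Z_i^TS^{-1}Z_i=(1+\rho_i)/W$. Therefore (2.1) becomes
$$\frac{w_i}W=\frac{\nu+d}{n(\nu+\rho_i)}.$$
With these weights, the definitions of $T_n$ and $C$ are the likelihood equations of the $t_\nu$ model. For $\nu>1$ their solution is unique and is the maximum likelihood estimate (Kent and Tyler 1991). $\square$

The next Lemma describes what happens when one observation is added gradually. Inequality (5.3) is the source of the sharp constant.

**Lemma 5.1** *Suppose $n-1>qm$. Let $w(s)$ solve (5.2) with $\pi=(1,\dots,1,s)$ for $0<s\le1$. Let $w(0)$ consist of the weights of the first $n-1$ observations, followed by $0$. Then $w$ is continuously differentiable on $[0,1]$, with $\dot w_i\ge0$ and $\sum\dot w_i=1$. Moreover, if $\theta_i=(1+mZ_i^TS^{-1}Z_i)^{-1}$ and $G=\sum\pi_iZ_iZ_i^T$, then*
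$$\sum_i\dot w_i\,Z_i^TG^{-1}Z_i\ \le\ \frac{1-\theta_n}m . \tag{5.3}$$

**Proof:** For $s>0$, the implicit function theorem gives $\dot u=\mathcal H^{-1}e_n$, where $\mathcal H$ is the Hessian of $\mathcal F$. Its off-diagonal entries are $-mw_iw_j(Z_i^TS^{-1}Z_j)^2\le0$. A positive definite matrix with non-positive off-diagonal entries has an inverse with non-negative entries. Hence $\dot w_i\ge0$. Also $\sum\dot w_i=1$, because $\sum w_i=n-1+s-qm$.

Near $s=0$ write $w_n=s\theta_n$, divide the last equation of (5.2) by $s$, and take $(u_1,\dots,u_{n-1},\theta_n)$ as unknowns. At $s=0$ the Jacobian is block triangular. Its diagonal blocks are the Hessian for $n-1$ observations and a positive number. The implicit function theorem and uniqueness therefore give smoothness up to $s=0$.

Now $\dot S=\sum\dot w_iZ_iZ_i^T\ge0$ and $\dot\theta_i=m\theta_i^2Z_i^TS^{-1}\dot SS^{-1}Z_i$. Since $w_i=\pi_i\theta_i$, the identity $\sum\dot w_i=1$ reads
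$$1-\theta_n=\sum\pi_i\dot\theta_i=m\,\mathrm{tr}(S^{-1}\dot SS^{-1}B),\qquad B=\sum\pi_i\theta_i^2Z_iZ_i^T .$$
The matrix
$$\begin{pmatrix}B&S\\S&G\end{pmatrix}=\sum\pi_i\binom{\theta_iZ_i}{Z_i}\binom{\theta_iZ_i}{Z_i}^T$$
is non-negative definite, so $B\ge SG^{-1}S$. Thus $1-\theta_n\ge m\,\mathrm{tr}(\dot SG^{-1})$, which is (5.3). $\square$

In the proofs of Theorems 3.1, 3.2 and 4.2 and in the intervening Lemmas, equivariance allows us to assume that $EX=0$ and $\Sigma=I$. Then $EZZ^T=I$. For a positive definite matrix $A$, write $\theta_A(z)=(1+mz^TA^{-1}z)^{-1}$.

We need a standard comparison principle. Let $\Psi(A)$ denote either $\sum_i\theta_A(Z_i)Z_iZ_i^T$ or $\lambda E\{\theta_A(Z)ZZ^T\}$, and let $A_*$ be a positive definite fixed point of $\Psi$. Then
$$\Psi(A)\le A\ \Rightarrow\ A_*\le A,\qquad\qquad\Psi(A)\ge A\ \Rightarrow\ A_*\ge A. \tag{5.4}$$
Indeed, $\Psi$ preserves order, and $c\Psi(A)-\Psi(cA)$ is positive definite for $c>1$ and negative definite for $0<c<1$. Suppose $\Psi(A)\le A$, and let $c$ be the least number with $A_*\le cA$. If $c>1$, then $A_*=\Psi(A_*)\le\Psi(cA)<cA$, contradicting the choice of $c$. The second implication is proved in the same way.

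**Lemma 5.2** *For each $\lambda>qm$, the equation $A=\lambda E\{\theta_A(Z)ZZ^T\}$ has a unique positive definite solution $A(\lambda)$. It satisfies $A(\lambda)\le\lambda I$ and*
$$E\{1-\theta_{A(\lambda)}(Z)\}=\frac{qm}\lambda,\qquad 0\le\frac d{d\lambda}\mathrm{tr}\,A(\lambda)\le q. \tag{5.5}$$

**Proof:** Uniqueness follows from (5.4), and $A\le\lambda I$ is immediate. Multiplying the equation by $A^{-1}$ and taking traces gives the identity in (5.5).

At a solution $A$, put $y=A^{-1/2}Z$ and $\theta=\theta_A(Z)$. In these coordinates the derivative of $\Psi$ is the order preserving linear map
$$\Phi(H)=\lambda mE\{\theta^2(y^THy)\,yy^T\}.$$
We have $\Phi(I)=\lambda E\{\theta(1-\theta)yy^T\}<I$. So $\Phi$ is a strict contraction on symmetric matrices in the spectral norm, and $(1-\Phi)^{-1}=\sum_j\Phi^j$ preserves order. By the implicit function theorem, the set of $\lambda$ for which a solution exists is open, and on it $A(\lambda)$ is smooth with $A'(\lambda)\ge0$.

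If $0<A_0\le\Psi(A_0)$, the iterates of $\Psi$ starting from $A_0$ increase to a solution, since they are bounded by $\lambda I$. For large $\lambda$ we can take $A_0=\lambda I/2$, by dominated convergence. A solution for one value of $\lambda$ serves as $A_0$ for all larger values. So solutions exist exactly on an interval $(\lambda_0,\infty)$.

As $\lambda\downarrow\lambda_0$, $A(\lambda)$ decreases to a limit. This limit is singular, since otherwise it would be a solution at $\lambda_0$. As $X$ has a density, $Z$ lies outside its range almost surely, so $\theta\to0$ almost surely. The identity in (5.5) now gives $\lambda_0=qm$.

Finally, differentiate $\lambda E(1-\theta)=qm$. As in Lemma 5.1, $E(\theta^2ZZ^T)\ge\{E(\theta ZZ^T)\}^2=A^2/\lambda^2$. Therefore
$$\frac{qm}\lambda=\lambda m\,\mathrm{tr}\{A^{-1}A'A^{-1}E(\theta^2ZZ^T)\}\ \ge\ \frac m\lambda\,\mathrm{tr}\,A'. \qquad\square$$

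Let $w^{(j)}$ and $S_j$ be the weights and the matrix $S$ computed from $X_1,\dots,X_j$, and put $F_j=\sum_{i\le j}w_i^{(j)}X_i$. If $j=qm$, set $w^{(j)}=0$.

**Lemma 5.3** *Under the assumptions of Theorem 3.2, $S_k\ge A((1-\delta)k)$ with probability at least $1-1/n$, and*
$$E\,\mathrm{tr}(S_n-S_k)\le q\,(n-k+7\delta n).$$

**Proof:** For $A=A(\lambda)$, put $Y_i=\theta_A(Z_i)A^{-1/2}Z_iZ_i^TA^{-1/2}$. These matrices are independent, lie between $0$ and $I/m$, and have mean $I/\lambda$. Note that $q\exp(-m\delta^2/6)=q/n^2\le1/n$ and $\delta\ge1/m\ge1/n$.

First take $\lambda=\lambda_-=(1-\delta)k$. By the matrix Chernoff inequality, $\sum_{i\le k}Y_i\ge I$ with probability at least $1-1/n$. On that event $S_k\ge A(\lambda_-)$, by (5.4). Since $\mathrm{tr}\,A(\lambda_-)\le qn$, we get
$$E\,\mathrm{tr}\,S_k\ge\mathrm{tr}\,A(\lambda_-)-q .$$

Next take $\lambda=\lambda_+=n/(1-2\delta)\le(1+4\delta)n$. Let $\mathcal B_j$ be the event that the inequality $\sum_{i\ne j}Y_i\le(1-1/m)I$ fails. The sum of all $n$ terms has mean $(1-2\delta)I$, and $(1+\delta)(1-2\delta)\le1-1/m$. Hence $\Pr(\mathcal B_j)\le1/n$. Also, $\mathcal B_j$ is independent of $Z_j$.

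If some $\mathcal B_j$ does not occur, then $\sum_{i\le n}Y_i\le I$, and so $S_n\le A(\lambda_+)$. In all cases $\mathrm{tr}\,S_n\le\sum|Z_j|^2$. Thus
$$E\,\mathrm{tr}\,S_n\le\mathrm{tr}\,A(\lambda_+)+\sum_jE(|Z_j|^2;\mathcal B_j)\le\mathrm{tr}\,A(\lambda_+)+q .$$
By (5.5), $E\,\mathrm{tr}(S_n-S_k)\le q(\lambda_+-\lambda_-+2)\le q(n-k+7\delta n)$. $\square$

**Proof of Theorem 3.1:** Let $\kappa_n=\|n^{-1}\sum Z_iZ_i^T-I\|$, in the spectral norm. Along the path of Lemma 5.1 we have $G\le n(1+\kappa_n)I$ and $S\ge S_{n-1}$. So (5.3) gives
$$\sum\dot w_i|Z_i|^2\le\frac{(1+\kappa_n)\varphi}\varepsilon\le\frac{\varphi+\kappa_n}\varepsilon,\qquad\varphi=1-\theta_{S_{n-1}}(Z_n).$$
The increments $w_i(1)-w_i(0)$ form a probability vector. Integrating over $s$ and using Jensen's inequality, we obtain
$$1+|F_n-F_{n-1}|^2\le(\varphi+\kappa_n)/\varepsilon .$$

For large $n$, Lemma 5.3 applies with $k=n-1$. Together with (5.5) it gives
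$$E\varphi\le\frac{qm}{(1-\delta)(n-1)}+\frac1n\ \longrightarrow\ q\varepsilon .$$
The law of large numbers in $L^1$ gives $E\kappa_n\to0$. This convergence is uniform under a fourth moment bound, because $E\kappa_n\le(E|Z|^4/n)^{1/2}$. Hence $E|F_n-F_{n-1}|^2\le d+o(1)$.

By symmetry and the Efron–Stein inequality, $\mathrm{tr\,Cov}(F_n)\le n\{d+o(1)\}$. It remains to note that $T_n=F_n/\{n(1-q\varepsilon)\}$. $\square$

**Lemma 5.4** *For a unit vector $e$, let $s_j(e)=E\sum_{i\le j}w_i^{(j)}(e^TX_i)^2$. Then*
$$\mathrm{Var}(e^TL_{n,k})\le\frac{(n-k)\{s_n(e)-s_k(e)\}}{nM^2}.$$

**Proof:** For $k<j\le n$, the vector $w^{(j)}-(w^{(j-1)},0)$ is a probability vector. This follows from Lemma 5.1 if $j-1>qm$, and it is obvious if $j-1=qm$. By Jensen's inequality,
$$E\{e^T(F_j-F_{j-1})\}^2\le s_j-s_{j-1}.$$
The Efron–Stein inequality then gives $\mathrm{Var}(e^TF_j)\le j(s_j-s_{j-1})$.

The term $(1-qm/j)\,e^T\bar T_j$ is the U-statistic with kernel $e^TF_j/j$. By Hoeffding's inequality its variance is at most $(s_j-s_{j-1})/n$. The variance of a sum of $n-k$ terms is at most $n-k$ times the sum of their variances, and the sum of these bounds telescopes. $\square$

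**Proof of Theorem 3.2:** Summing $s_j(e)$ over an orthonormal basis gives $E\,\mathrm{tr}\,S_j-(j-qm)$. By Lemmas 5.3 and 5.4, and since $q\le2d$,
$$n\,\mathrm{tr\,Cov}(L_{n,k})\le\frac{(n-k)\,d\,(n-k+14\delta n)}{M^2}.$$
Now use $M\ge(n-k)(1-qm/k)$. $\square$

**Proof of Theorem 3.3:** *Step 1: from balls to slabs.* Let $f$ be a non-constant affine function, and suppose $|f(X_i)|\le b$ for all but $\eta n$ observations, where $b>0$ and $\eta<\varepsilon$. Complete $f$ to an invertible affine map. Scale its other coordinates down until these observations are sent into the ball of radius $2b$ about the origin. Equivariance and (2.4) give
$$|f(\hat\theta_n)|\le2Cb. \tag{5.6}$$

Let $v_0=0$ and let $v_1,\dots,v_d$ be the unit coordinate vectors. The barycentric coordinates of this simplex are $b_j(x)=x_j$ for $j\ge1$ and $b_0(x)=1-\sum x_j$. Suppose $\varepsilon>1/q$, and divide the sample as equally as possible among very small neighbourhoods of the $v_j$. By (5.6), every $b_j(\hat\theta_n)$ is arbitrarily small. This contradicts $\sum b_j=1$ and proves the last assertion.

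*Step 2: a least favourable family.* Let $\varepsilon\le1/q$, and fix $\varepsilon/2\le\eta_0<\eta<\varepsilon$. Put $\Delta=\{p\in\mathbb R^d:b_j(p)\ge\eta_0\text{ for all }j\}$. For $p\in\Delta$, let $P_{n,p}$ be the law of $\xi+U/n$. Here $\xi=v_j$ with probability $b_j(p)$, and $U$ is independent of $\xi$ and uniform on the unit ball.

The covariance matrix of $P_{n,p}$ is $\Sigma_{n,p}=\Gamma_p+O(n^{-2})$, where $\Gamma_p=\mathrm{Cov}(\xi)\ge cI$ with $c=c(d,\varepsilon)>0$. So the standardized observations are bounded as stated.

Suppose that along a subsequence $e_n(\hat\theta_n,P_{n,p})\ge K^{-2}>0$ for all $p\in\Delta$. We show that $K\ge(1-q\eta_0)^{-1}$. Letting $\eta_0\uparrow\varepsilon$ will then complete the proof.

Put $t_n(p)=E_{P_{n,p}}\hat\theta_n$. Conditioning on $\xi_1,\dots,\xi_n$ shows that $t_n$ is a polynomial. The score of these variables is $n\Gamma_p^{-1}(\bar\xi-p)$, so $Dt_n=n\,\mathrm{Cov}(\hat\theta_n,\bar\xi)\,\Gamma_p^{-1}$. This gives the Cramér–Rao inequality
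$$n\,\mathrm{Cov}(\hat\theta_n)\ge Dt_n\,\Gamma_p\,Dt_n^T .$$
By the arithmetic–geometric mean inequality, uniformly on $\Delta$,
$$K^2\ge\{1-o(1)\}\,|\det Dt_n(p)|^{2/d}. \tag{5.7}$$

*Step 3: the image of $t_n$.* Let $p$ lie on the facet $b_j(p)=\eta_0$ of $\Delta$. For large $n$, with probability at least $1/2$, at most $\eta n$ of the $\xi_i$ equal $v_j$. On that event (5.6) gives $|b_j(\hat\theta_n)|\le2C\sqrt d/n$. Our assumption also gives $\mathrm{Var}\,b_j(\hat\theta_n)=O(1/n)$. Hence there are numbers $\tau_n\to0$ such that $|b_j(t_n(p))|\le\tau_n$ on the $j$-th facet, for every $j$.

Let $\ell$ be the affine map defined by $b_j(\ell(p))=\{b_j(p)-\eta_0\}/(1-q\eta_0)$. It carries $\Delta$ onto the full simplex. Consider a point $y$ with $b_j(y)>\tau_n$ for all $j$. On the $j$-th facet of $\Delta$, the homotopy $(1-s)t_n+s\ell$, $0\le s\le1$, has $j$-th barycentric coordinate at most $\tau_n$. It therefore avoids $y$ on the boundary of $\Delta$.

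By homotopy invariance of the Brouwer degree, $t_n$ has degree one at $y$, and so $y\in t_n(\Delta)$. Comparing volumes,
$$\frac{(1-q\tau_n)^d}{d!}\le\int_\Delta|\det Dt_n|\le\frac{(1-q\eta_0)^d}{d!}\,\max_\Delta|\det Dt_n| .$$
Together with (5.7), this gives $K\ge(1-q\eta_0)^{-1}$. $\square$

**Proof of Corollary 4.1:** Take $\varepsilon=1/(\nu+d)$, so that $1-q\varepsilon=(\nu-1)/(\nu+d)$. Let $T_n'$ be an independent copy of $T_n$. Then $(n/2)^{1/2}(T_n-T_n')$ converges in law to $N(0,V_\nu)$. By Fatou's lemma,
$$\mathrm{tr}(\Sigma^{-1}V_\nu)\le\liminf n\,\mathrm{tr}\{\Sigma^{-1}\mathrm{Cov}(T_n)\}.$$
Theorem 3.1 gives the second inequality of the Corollary. The first is the arithmetic–geometric mean inequality. $\square$

**Proof of Theorem 4.2:** Apply Lemma 5.4 with $k=qm$. We have $s_k(e)=0$, and $s_n(e)\le n$ because the weights are at most 1. Also
$$M=n-qm-qm\sum_{j=qm+1}^n\frac1j\ \ge\ n(1-\gamma+\gamma\log\gamma).\qquad\square$$

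**Proof of Theorem 4.3:** (a) The numbers $D_i$ are affine invariant, so $H_n$ is equivariant. Every index in a set $J$ of size $n-h+1\ge h$ that minimizes $V(J)$ has $D_i=h$. Hence $0\le\omega_i\le1$ and $\sum\omega_i\ge n/2$.

Suppose that $m$ observations have been replaced and that $\omega_i>0$. Then (4.1) holds with some $k\ge m+d+1$. The set $J$ may be chosen among the unreplaced observations, so $V(I)$ is bounded in terms of the original sample. The set $I$ contains $q$ unreplaced indices, forming a set $\alpha$. By Cramer's rule, the barycentric coordinates of $X_i$ with respect to $\alpha$ are at most $V(I)/|\det\mathbf X(\alpha)|$ in absolute value. Thus all observations with positive weight stay bounded, and so does $H_n$.

Now replace a single observation $X_j$, and mark the new quantities with a prime. Let $i\ne j$, and suppose that (4.1) holds for a set $I\ni i$ of size $k\ge2$. Choose $I'\subset I\setminus\{j\}$ of size $k-1$ containing $i$. Every set of size $n-k+2$ contains a set of size $n-k+1$ that avoids $j$. So $I'$ satisfies (4.1), with $k-1$ in place of $k$, in the new sample. By symmetry $|D_i'-D_i|\le1$. Writing $\beta=1-2(m+d)/n$, we get $|\omega_i'-\omega_i|\le2/(n\beta)$ for $i\ne j$.

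Fix a vector $e$. Put $y_i=e^T(X_i-EX)$, $H=e^T(H_n-EX)$ and $\sigma^2=e^T\Sigma e$. Since $\sum\omega_i(y_i-H)=0$,
$$|H'-H|\le\frac2n\Big\{|y_j'-H|+|y_j-H|+\frac2{n\beta}\sum_i|y_i-H|\Big\}.$$
The normalized weights lie in $[0,2/n]$. Hence $EH^2\le2\sigma^2$ and $(H-\bar y)^2\le n^{-1}\sum(y_i-\bar y)^2$. By exchangeability, $E(y_i-H)^2\le2\sigma^2$ for each $i$. If $X_j'$ is an independent copy of $X_j$, then $E(y_j'-H)^2\le3\sigma^2$. Therefore
$$\{E(H'-H)^2\}^{1/2}\le\frac{2\sigma}n\Big(\sqrt3+\sqrt2+\frac{2\sqrt2}\beta\Big)\le\frac{12\sigma}{n\beta}.$$
The Efron–Stein inequality gives $\mathrm{Var}\,H\le72\sigma^2/(n\beta^2)$.

(b) Take $X_i=U_i+t\,\zeta_iv_1$, where the $U_i$ are uniform on the unit ball, the $\zeta_i$ are Bernoulli($p$), and all are independent. Let $Y$ be the first coordinate of the estimate divided by $t$, and put $g_t(p)=EY$. As $t\to\infty$, the Cramér–Rao inequality gives $|g_t'(p)|\le K+o(1)$ uniformly on $[m/n,1-m/n]$. Also $\mathrm{Var}\,Y\le K^2/(4n)+o(1)$.

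At $p=m/n$ the event $\sum\zeta_i\le m$ has probability at least $1/2$, because an integer mean of a binomial law is a median. On this event $Y\to0$ almost surely, since $m$ outliers are tolerated. Fatou's lemma gives $\limsup|g_t(m/n)|\le K/\sqrt{2n}$. By translation equivariance, the same bound holds for $|1-g_t(1-m/n)|$. Hence
$$1-K\sqrt{2/n}\le K(1-2m/n).\qquad\square$$
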